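\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{natbib}
\usepackage{times}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mcX}{\mathcal{X}}
\newcommand{\mcP}{\mathcal{P}}
\newcommand{\hphi}{\widehat{\phi}}
\newcommand{\Mbar}{\overline{M}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Oversampling Makes $k$-means++ an Approximation Scheme\\in Bounded Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper determines how close $k$-means++, and $D^\ell$ sampling in general, comes to the optimal $k$-clustering when it selects $\beta k$ centers for a large constant $\beta$. On every dataset of bounded doubling dimension, the expected approximation ratio is shown to be $1+O(1/\beta)$, independently of $k$ and of the number of points $n$. The rate is tight, and in $\R^d$ the constant multiplying $1/\beta$ is the kissing number up to a factor $O(d^2)$. In any metric space, the limiting worst-case ratio is governed by a single packing constant. It is further shown that in dimension $d$, $\widetilde O(k/\epsilon^{d+\ell})$ sampled centers, weighted by their cluster sizes, preserve the cost of every $k$-clustering up to a common offset and relative error $\epsilon$. The exponent is again tight. Reclustering these centers therefore gives a $(1+\epsilon)$ approximation with exactly $k$ centers. Earlier analyses of $k$-means++ required on the order of $k\log n$ centers for either conclusion.
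\end{abstract}

\section{Introduction}
\label{sec:intro}

In $k$-means clustering and its relatives, one seeks $k$ centers that minimize the sum of the $\ell$th powers of the distances from $n$ data points to their nearest centers. The usual way to obtain initial centers is $D^\ell$ sampling \citep{Arthur2007}, called $k$-means++ when $\ell=2$, which draws each new center from the data with probability proportional to its current cost. With $k$ centers its worst-case expected approximation ratio is $\Theta(\log k)$, even in the plane \citep{Bhattacharya2016}.

\citet{Wei2016} proved that the expected ratio becomes a constant when $\beta k$ centers are drawn, for any $\beta>1$. His bound has the form $r\,(1+O(1/(\beta-1)))$, where $r\ge4$ is the loss incurred when an optimal cluster receives its first center. He observed that $r$ is the main thing separating $D^\ell$ sampling from much slower algorithms whose ratios tend to $1$ \citep{Makarychev2016}. He also suggested that $r$ is not intrinsic, and that it should shrink once later centers in the same cluster are taken into account. Subsequent work has lowered $r$, for $k$-means from $8$ to about $2.618$ \citep{Makarychev2020,Kaplan2026}, while keeping this product form.

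The present paper shows that the factor disappears altogether on data of bounded intrinsic dimension. There, unmodified $D^\ell$ sampling with $O(k/\epsilon)$ centers is a $(1+\epsilon)$ approximation in expectation (Theorem~\ref{thm:main} and Corollary~\ref{cor:dim}). No separation, balance or distributional assumption is made, and $O(k/\epsilon)$ cannot be improved (Theorem~\ref{thm:mainLB}). The same analysis identifies the part of $r$ that is intrinsic in other spaces (Corollary~\ref{cor:limit}).

When exactly $k$ centers are wanted, a common procedure is to oversample, weight each center by the number of points it serves, and cluster the weighted centers \citep{Aggarwal2009,Ackermann2012,Bahmani2012}. The usual analysis of this procedure loses a constant factor unless the sampled centers have cost far below the optimum. Such a cost can require $\Omega(k\log n)$ centers, already on the line \citep{Bhattacharya2017}. Our second main result (Theorem~\ref{thm:summary}) is that a small cost is not needed. In bounded dimension, an oversampling ratio independent of $k$ and $n$ makes the procedure lose only a factor $1+\epsilon$. This holds for all numbers of clusters up to $k$ at once, so one run retains near-optimal solutions along the entire curve of cost against number of clusters. Theorem~\ref{thm:summaryLB} shows that the oversampling ratio is optimal up to logarithmic factors in $1/\epsilon$.

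After a review of related work, Section~\ref{sec:prelim} sets up notation and quotes the two existing lemmas that are used. Section~\ref{sec:results} states the results and compares them with known ones. Upper bounds are proved in Section~\ref{sec:proofs} and lower bounds in the appendices. Section~\ref{sec:concl} lists open questions.

\subsection{Related Work}

For exactly $k$ centers, the $8(\ln k+2)$ guarantee of \citet{Arthur2007} was reduced to $5(\ln k+2)$ by \citet{Makarychev2020}. \citet{Reddy2026} has since found the exact ratio, $2\ln k+O(1)$, by following how a second center repairs a badly served cluster.

Constant-factor bi-criteria bounds were obtained by \citet{Aggarwal2009} with constant probability and by \citet{Wei2016} in expectation. They were sharpened by \citet{Makarychev2020} and by \citet{Kaplan2026}, whose bounds are tight for $k$-medians over general metrics. Kaplan and Naori point out that their analysis ignores further decreases in the cost of a cluster once it is settled. \citet{Hsu2016} allow a cluster to be sampled repeatedly and obtain a high-probability bound with a data-dependent factor.

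The closest work in bounded dimension is that of \citet{Ackermann2012} and \citet{Bhattacharya2017}. They show that for fixed $d$ and $\epsilon$, $O(k\log n)$ steps of $k$-means++ in $\R^d$ bring the cost below $\epsilon$ times the optimum, and deduce that the weighted centers form a coreset. The latter paper also shows that no choice of centers reaches such a cost without the factor $\log n$.

Other algorithms are known to be near-optimal in fixed dimension, with $(1+\epsilon)k$ centers \citep{Bandyapadhyay2016} or with $k$ centers \citep{Friggstad2019}. Dedicated constructions also give coresets of size independent of $n$ \citep{HarPeled2007,CohenAddad2021}, and the best of them are much smaller than the summaries studied here. Our subject is what $D^\ell$ sampling itself achieves.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Problem Definition}

Let $\mcP$ be a multiset of $n$ points in a metric space $(\mcX,D)$, and fix $\ell\ge1$ and $k\ge2$. The potential of a finite nonempty set $C\subseteq\mcX$ is
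\[
\phi(C)=\sum_{x\in\mcP}D(x,C)^\ell,\qquad D(x,C)=\min_{c\in C}D(x,c).
\]
We write $C^\ast$ for an optimal set of $k$ centers, which need not be data points, and assume $\phi^\ast=\phi(C^\ast)>0$. If the optimum is not attained, the arguments apply to near-optimal sets and pass to the limit.

The dataset is \emph{$(A,d)$-doubling} if, for all $0<r\le R$, each of its subsets of diameter at most $R$ can be partitioned into at most $A(R/r)^d$ parts of diameter at most $r$. Data of doubling dimension $d$ satisfy this with $A=2^d$, and data in $\R^d$ with $A=(2\sqrt d)^d$. The condition does not restrict the ambient space $\mcX$.

For $a\ge1$, let $M(a)$ be the largest size of a set $I\subseteq\mcP$ for which some $c\in\mcX$ satisfies
\begin{equation}\label{eqn:M}
D(x,y)>a\max\{D(x,c),D(y,c)\}\quad\text{for all distinct }x,y\in I.
\end{equation}
Thus $M(a)$ counts points each of which is served better by $c$, by a factor exceeding $a$, than by any of the others. The function $M$ is non-increasing, and $M(a)=1$ for $a\ge2$ by the triangle inequality. We also use its average
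\[
\Mbar(a)=\ell a^\ell\int_a^\infty \frac{M(v)}{v^{\ell+1}}\,dv\;\le\;M(a).
\]
Let $M_{\mcX}(a)$ be the supremum of $M(a)$ over all datasets in $\mcX$, and put
\[
\kappa(\mcX)=\inf\{a\ge1: M_{\mcX}(a)<\infty\}\in[1,2].
\]
The space $\R^d$ always carries the Euclidean norm. Its kissing number $\tau_d=2^{\Theta(d)}$ is the largest number of unit vectors at pairwise distance at least $1$.

\subsection{$D^\ell$ Sampling Algorithm}

The first center is a uniformly random point of $\mcP$. Given the set $S_j$ of the first $j$ centers, with potential $\phi_j=\phi(S_j)$, the next center is $x\in\mcP$ with probability $D(x,S_j)^\ell/\phi_j$. If the potential reaches zero, the centers no longer change. We run the algorithm for $t=\beta k$ steps, where $\beta k$ is an integer.

Let $\pi(x)$ be a point of $S_t$ nearest to $x$, with ties broken by a fixed rule. The \emph{summary} is the multiset $\{\pi(x):x\in\mcP\}$, that is, the sampled centers weighted by their cluster sizes. Its potential is $\hphi(C)=\sum_{x\in\mcP}D(\pi(x),C)^\ell$. Its \emph{distortion} is
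\begin{equation}\label{eqn:eta}
\eta=\sup_{|C|,|C'|\le k}\frac{\bigl|\,[\phi(C)-\phi(C')]-[\hphi(C)-\hphi(C')]\,\bigr|}{\phi(C)+\phi(C')}.
\end{equation}
With $\Delta=\phi(C^\ast)-\hphi(C^\ast)$, every $C$ of size at most $k$ satisfies $|\hphi(C)+\Delta-\phi(C)|\le2\eta\,\phi(C)$. The summary is thus a $2\eta$-coreset with an additive offset, a notion used by \citet{Feldman2013}. Here the offset may have either sign.

\subsection{Existing Lemmas}

The first $2k$ steps are handled by the known constant-factor guarantee.

\begin{lemma}[{\citealp[Corollary 1]{Wei2016}}]\label{lem:wei}
In every metric space, $\E[\phi_{2k}]\le\gamma\phi^\ast$ with $\gamma=4^\ell(3+\sqrt5)/2$.
\end{lemma}

Any other valid constant may be substituted for $\gamma$ below. For Euclidean $k$-means, \citet[Theorems 4.5 and 4.14]{Kaplan2026} bound the ratio with $2k$ centers by $\frac{3+\sqrt5}{2}\bigl(1+W(\frac{k-1}{ek}e^{1/(2k)})\bigr)$, where $W$ is the Lambert function. This allows $\gamma=3.35$.

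The second lemma is a weighted form of Tur\'an's theorem.

\begin{lemma}[\citealp{Motzkin1965}]\label{lem:MS}
Consider a finite graph whose independent sets have size at most $m$, and write $x\sim y$ if $x$ and $y$ are equal or adjacent. For all weights $b_x\ge0$,
\[
\sum_{(x,y):\,x\sim y}b_xb_y\ge\frac1m\Bigl(\sum_xb_x\Bigr)^2,
\]
where the sum on the left is over ordered pairs.
\end{lemma}

\section{Main Results}
\label{sec:results}

The first theorem holds for every dataset in every metric space.

\begin{theorem}\label{thm:main}
For all $\beta>2$ and $a\ge1$,
\[
\frac{\E[\phi_{\beta k}]}{\phi^\ast}\le a^\ell+\frac{2\gamma\,\Mbar(a)}{\beta-2}.
\]
\end{theorem}

In bounded dimension one can take $a=1$.

\begin{corollary}\label{cor:dim}
Let $\beta>2$.
\begin{enumerate}
\item[(a)] For data in $\R^d$, $\ \E[\phi_{\beta k}]/\phi^\ast\le1+2\gamma\tau_d/(\beta-2)$. For $k$-means++ the bound is at most $1+6.7\,\tau_d/(\beta-2)$.
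\item[(b)] For $(A,d)$-doubling data in any metric space, $\ \E[\phi_{\beta k}]/\phi^\ast\le1+2\gamma(1+2\ell A4^d)/(\beta-2)$.
\end{enumerate}
\end{corollary}

Both the rate $1/\beta$ and the kissing number are necessary.

\begin{theorem}\label{thm:mainLB}
There is $c=c(\ell)>0$ such that for all $d\ge1$, $k\ge2$ and $\beta\ge\tau_d$, some dataset in $\R^d$ has
\[
\frac{\E[\phi_{\beta k}]}{\phi^\ast}\ge1+\frac{c\,\tau_d}{d^2\beta}.
\]
\end{theorem}

The next corollary gives the factor that no constant amount of oversampling removes. Let $R_{\mcX}(k,\beta)$ be the supremum of $\E[\phi_{\beta k}]/\phi^\ast$ over datasets in $\mcX$.

\begin{corollary}\label{cor:limit}
For every metric space, $\max\{R_{\mcX}(k,\beta),1\}\to\kappa(\mcX)^\ell$ as $\beta\to\infty$, uniformly in $k$. For a normed space this limit is $1$ if the dimension is finite and at least $2^{\ell/2}$ otherwise. It equals $2^{\ell/2}$ for infinite-dimensional Hilbert space. Its largest possible value $2^\ell$ is attained by $L^1[0,1]$.
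\end{corollary}

The remaining results concern solutions with no extra centers.

\begin{theorem}\label{thm:summary}
There is $K=K(A,d,\ell)$ such that for all $(A,d)$-doubling data and all $\epsilon\in(0,1/2]$,
\[
\beta\ge2+\epsilon^{-(d+\ell)}\ln^2(1/\epsilon)\quad\text{implies}\quad\E[\eta]\le K\epsilon.
\]
\end{theorem}

\begin{corollary}\label{cor:recluster}
In the setting of Theorem~\ref{thm:summary}, let also $\epsilon\le1/(40K)$. With probability at least $0.9$, the following holds for all $j\le k$. Every $(1+\epsilon)$-approximate set of $j$ centers for the summary is a $(1+K'\epsilon)$-approximate set of $j$ centers for $\mcP$, where $K'=K'(A,d,\ell)$.
\end{corollary}
\begin{proof}
By Markov's inequality, with probability at least $0.9$ we have both $\eta\le20K\epsilon\le1/2$ and $\phi_t\le20\gamma\phi^\ast$. Let $\widehat C$ be the approximate solution and $C$ any set of $j$ centers. The triangle inequality gives $\hphi(C)\le2^{\ell-1}(\phi(C)+\phi_t)\le2^{\ell-1}(1+20\gamma)\phi(C)$. Since $\hphi(\widehat C)-\hphi(C)\le\epsilon\,\hphi(C)$, definition \eqref{eqn:eta} yields
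\[
(1-\eta)\,\phi(\widehat C)\le\bigl(1+\eta+2^{\ell-1}(1+20\gamma)\epsilon\bigr)\,\phi(C).\qedhere
\]
\end{proof}

The exponent $d+\ell$ in Theorem~\ref{thm:summary} cannot be lowered.

\begin{theorem}\label{thm:summaryLB}
There are $c,\beta_0>0$, depending only on $d$ and $\ell$, such that for all $k\ge2$ and $\beta\ge\beta_0$, some dataset in $\R^d$ has $\E[\eta]\ge c\,\beta^{-1/(d+\ell)}$.
\end{theorem}

\subsection{Comparisons to Existing Results}

For Euclidean $k$-means, the bounds of \citet{Wei2016}, \citet{Makarychev2020} and \citet{Kaplan2026} tend to $8$, $5$ and about $2.618$ as $\beta\to\infty$, whatever the dimension. The bounds in Corollary~\ref{cor:dim} tend to $1$. The earlier bounds remain preferable when $\beta$ is small. Compared with \citet{Bhattacharya2017}, Corollary~\ref{cor:dim} reaches a ratio of $1+\epsilon$ with a number of centers that does not grow with $n$.

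Without a bound on the dimension, \citet{Kaplan2026} place the leading constant in the interval $[\sqrt2,2]$ for Euclidean $k$-medians with extra centers, in $[4,4.383]$ for metric $k$-means, and in $[2^\ell,3^{\ell-1}+2^\ell]$ for general metrics with $\ell>2$. By Corollary~\ref{cor:limit}, the lower endpoint is the limiting ratio in each case.

The coreset of \citet{Bhattacharya2017} uses $O(k\epsilon^{-d}\log n)$ steps of $k$-means++ in $\R^d$ and has no offset. Theorem~\ref{thm:summary} replaces $\log n$ by $\epsilon^{-2}\log^2(1/\epsilon)$, and it covers every $\ell$ and all doubling data. It is consistent with their lower bound because $\phi_t$ is allowed to stay comparable to $\phi^\ast$. The resulting error is large but nearly the same for all good solutions, so it does not affect which of them is chosen. Appendix~\ref{app:sink} shows that an offset is unavoidable when $t$ is independent of $n$.

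\section{Proofs}
\label{sec:proofs}

The analyses of \citet{Arthur2007} and \citet{Wei2016} record whether each optimal cluster is covered. We instead give each \emph{point} a target distance and record whether the target has been met. The following lemma bounds the cost of the points whose targets are unmet.

\begin{lemma}\label{lem:key}
Fix numbers $\rho_x\ge0$ for $x\in\mcP$. Suppose that every $I\subseteq\mcP$ with $D(x,y)>\max\{\rho_x,\rho_y\}$ for all distinct $x,y\in I$ has size at most $m$. Let
\[
U_j=\sum_{x\in\mcP}D(x,S_j)^\ell\,\mathbf 1\{D(x,S_j)>\rho_x\}.
\]
Then $\E[U_t]\le2m\,\E[\phi_s]/(t-s)$ for all $1\le s<t$.
\end{lemma}

Section~\ref{sec:key} proves the lemma, and Sections~\ref{sec:mainproof} and~\ref{sec:cors} derive Theorem~\ref{thm:main} and its corollaries. Theorem~\ref{thm:summary} needs a version that holds for many choices of targets at once, which is developed in Section~\ref{sec:summary}.

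\subsection{Proof of Lemma \ref{lem:key}}
\label{sec:key}

Condition on $S_j$ with $\phi_j>0$, and let $b_x$ be the term of $x$ in $U_j$. No term can increase when a center is added. A point $y$ becomes the next center with probability at least $b_y/\phi_j$, and in that case the term of every $x$ with $D(x,y)\le\rho_x$ drops to zero.

Write $x\sim y$ if $D(x,y)\le\max\{\rho_x,\rho_y\}$. For such a pair, $D(x,y)\le\rho_x$ or $D(x,y)\le\rho_y$. Hence, by Lemma~\ref{lem:MS},
\[
\E[U_j-U_{j+1}\mid S_j]\ge\frac1{\phi_j}\sum_{(x,y):\,D(x,y)\le\rho_x}b_xb_y\ge\frac1{2\phi_j}\sum_{(x,y):\,x\sim y}b_xb_y\ge\frac{U_j^2}{2m\phi_j}.
\]
If $\phi_j=0$ then $U_j=0$, and we read the last ratio as zero.

Put $u_j=\E[U_j]$, and assume $u_t>0$ since otherwise the claim is trivial. The Cauchy--Schwarz inequality gives $\E[U_j^2/\phi_j]\ge u_j^2/\E[\phi_j]$. Therefore, for $s\le j<t$,
\[
\frac1{u_{j+1}}-\frac1{u_j}\ge\frac{u_j-u_{j+1}}{u_j^2}\ge\frac1{2m\,\E[\phi_j]}\ge\frac1{2m\,\E[\phi_s]}.
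\]
Summing over $j$ completes the proof. \hfill$\qed$

\subsection{Proof of Theorem \ref{thm:main}}
\label{sec:mainproof}

Abbreviate $R_x=D(x,C^\ast)$ and $D_x=D(x,S_t)$. For $v\ge1$, take the targets $\rho_x=vR_x$. If $I$ is as in Lemma~\ref{lem:key}, its intersection with each optimal cluster satisfies \eqref{eqn:M} with $a=v$ and with $c$ the center of that cluster. So we may take $m=kM(v)$. Lemma~\ref{lem:key} with $s=2k$ and Lemma~\ref{lem:wei} give
\begin{equation}\label{eqn:level}
\E\sum_{x\in\mcP}D_x^\ell\,\mathbf 1\{D_x>vR_x\}\le\frac{2\gamma M(v)}{\beta-2}\,\phi^\ast.
\end{equation}
Direct integration shows that
\[
\max\{D_x^\ell-a^\ell R_x^\ell,\,0\}=\ell a^\ell\int_a^\infty D_x^\ell\,\mathbf 1\{D_x>vR_x\}\,\frac{dv}{v^{\ell+1}}.
\]
Summing over $x$, taking expectations and applying \eqref{eqn:level}, we obtain $\E[\phi_t]-a^\ell\phi^\ast\le2\gamma\Mbar(a)\phi^\ast/(\beta-2)$. \hfill$\qed$

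\subsection{Proofs of Corollaries \ref{cor:dim} and \ref{cor:limit}}
\label{sec:cors}

In a normed space, the distances from $c$ in \eqref{eqn:M} can be equalized. For $a=1$ in $\R^d$ this is the $60^\circ$ cone argument familiar from nearest-neighbor analysis \citep{Stone1977}.

\begin{lemma}\label{lem:project}
If $\mcX$ is a nonzero normed space and $a\ge1$, then $M_{\mcX}(a)$ is the supremum of the sizes of sets of unit vectors at pairwise distance greater than $a$.
\end{lemma}
\begin{proof}
Such unit vectors satisfy \eqref{eqn:M} with $c=0$. Conversely, let $I$ satisfy \eqref{eqn:M} with $c=0$, and take distinct $x,y\in I$ with $\|x\|\le\|y\|$. Then $x\ne0$. The convex function $u\mapsto\|ux-y\|$ is larger at $u=1$ than at $u=0$, so it is non-decreasing for $u\ge1$. Evaluating it at $u=\|y\|/\|x\|$ and dividing by $\|y\|$ shows that $x/\|x\|$ and $y/\|y\|$ are more than $a$ apart.
\end{proof}

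\begin{proof}[Proof of Corollary~\ref{cor:dim}]
In $\R^d$, Lemma~\ref{lem:project} gives $\Mbar(1)\le M(1)\le\tau_d$, which proves (a).

For (b), let $0<\delta<1$ and let $I$, of size at least two, satisfy \eqref{eqn:M} with $a=1+\delta$. Let $y\in I$ be farthest from $c$. For any other $x\in I$, we have $D(x,c)+D(y,c)\ge D(x,y)>(1+\delta)D(y,c)$, so $D(x,c)>\delta D(y,c)$. Thus $I$ is covered by $\lceil\log_2(1/\delta)\rceil$ shells of the form $\{x:R/2<D(x,c)\le R\}$. The points of $I$ in one shell have pairwise distances in $(R/2,2R]$, so there are at most $A4^d$ of them. Since $M(v)=1$ for $v\ge2$,
\[
\Mbar(1)\le1+\ell A4^d\int_0^1\lceil\log_2(1/\delta)\rceil\,d\delta=1+2\ell A4^d.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:limit}]
For $a>\kappa(\mcX)$, Theorem~\ref{thm:main} gives $R_{\mcX}(k,\beta)\le a^\ell+2\gamma M_{\mcX}(a)/(\beta-2)$ with $M_{\mcX}(a)$ finite.

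For $1\le a<\kappa(\mcX)$, there are sets $I$ of arbitrarily large size $N$ that satisfy \eqref{eqn:M}. Give each $x\in I$ the weight $D(x,c)^{-\ell}$. Up to scaling and an arbitrarily small error, these weights can be realized by multiplicities. Then $\phi^\ast\le N$, while each unselected point costs more than $a^\ell$. The ratio is therefore at least $a^\ell(1-t/N)$, and hence $R_{\mcX}(k,\beta)\ge a^\ell$. This proves the first assertion.

The other assertions follow from Lemma~\ref{lem:project}. In finite dimension the unit sphere is compact, so $M_{\mcX}(1)<\infty$. An infinite-dimensional normed space contains $(1+\delta)$-isomorphic copies of Euclidean $\R^N$ for all $N$ and $\delta>0$ \citep{Dvoretzky1961}, and orthonormal bases of these copies give $\kappa\ge\sqrt2$. In Hilbert space, if $N$ unit vectors are more than $a>\sqrt2$ apart, the squared norm of their sum is at most $N+N(N-1)(1-a^2/2)$. Hence $N\le a^2/(a^2-2)$, and $\kappa=\sqrt2$. In $L^1[0,1]$, unit vectors with disjoint supports are at distance $2$.
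\end{proof}

\subsection{Proof of Theorem \ref{thm:summary}}
\label{sec:summary}

There are three steps. The first shows that, apart from a small cost, every point ends up within a certain local radius of a center. The second is deterministic and bounds the distortion in terms of these radii, for all pairs $C,C'$ at once. The third chooses the parameters. As before, $D_x=D(x,S_t)$.

\subsubsection{Local radii}

Condition on $S_{2k}$. If $\phi_{2k}=0$ then $\eta=0$, so assume otherwise. For a parameter $\lambda>0$, set
\[
w=\frac{\lambda\,\phi_{2k}}{t-2k},\qquad r_x=\min\bigl\{r>0:\ r^\ell\,|\mcP\cap B(x,r)|\ge w\bigr\},
\]
where $B(x,r)$ is the closed ball. The minimum exists by right-continuity. These are a variant of the radii of \citet{Mettu2003}. Define
\[
H=\sum_{x\in\mcP}D_x^\ell\,\mathbf 1\{D_x>2r_x\},
\]
and call $Q\subseteq\mcP$ a \emph{clique} if $D(x,y)<\max\{r_x,r_y\}$ for all $x,y\in Q$.

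\begin{lemma}\label{lem:radii}
Every clique $Q$ satisfies $\sum_{x\in Q}r_x^\ell\le w$. Moreover, $\E[H\mid S_{2k}]\le e^{-\lambda}\phi_{2k}$.
\end{lemma}
\begin{proof}
Let $x$ have the largest radius in $Q$. For $r$ slightly below $r_x$ we have $Q\subseteq B(x,r)$, and hence $r^\ell|Q|<w$. Letting $r$ increase to $r_x$ proves the first claim.

Now fix any $x\in\mcP$ and $j\ge2k$. If $D(x,S_j)>2r_x$, every data point in $B(x,r_x)$ is more than $r_x$ from $S_j$. The next center then falls in $B(x,r_x)$ with probability at least $w/\phi_{2k}=\lambda/(t-2k)$. It follows that $\Pr[D_x>2r_x\mid S_{2k}]\le e^{-\lambda}$. Since $D_x\le D(x,S_{2k})$, summing over $x$ proves the second claim.
\end{proof}

\subsubsection{Comparing two solutions}

A fine net around one set of $k$ centers must span an unbounded number of scales. Two such sets, however, differ appreciably at only $O(k\log(1/\epsilon))$ combinations of location and scale, and fine resolution is needed only there. This way of counting scales resembles the one used for approximate Voronoi diagrams \citep{HarPeled2001}.

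\begin{lemma}\label{lem:compare}
There is $K_1=K_1(A,d,\ell)$ such that, for every outcome of the sampling and every $\epsilon\in(0,1/2]$,
\[
\eta\le K_1\left(\epsilon+\epsilon^{1-\ell}\,\frac{H+kw\,\epsilon^{-d}\ln(1/\epsilon)}{\phi^\ast}\right).
\]
\end{lemma}
\begin{proof}
Fix $C$ and $C'$ of size at most $k$. For $z\in\mcX$ let
\[
g(z)=D(z,C)^\ell-D(z,C')^\ell,\qquad L_z=\max\{D(z,C),D(z,C')\}.
\]
The numerator in \eqref{eqn:eta} is at most $\sum_xe_x$, where $e_x=|g(x)-g(\pi(x))|$. The function $L$ is $1$-Lipschitz, and $\sum_xL_x^\ell\le\phi(C)+\phi(C')$.

We use two estimates. First, by the mean value theorem,
\begin{equation}\label{eqn:lip}
e_x\le2\ell\,D_x(L_x+D_x)^{\ell-1}.
\end{equation}
Second, if $p$ is a point of $C\cup C'$ nearest to $z$, then $D(z,C)$ and $D(z,C')$ both lie between $D(z,p)$ and $D(z,p)+L_p$. Consequently
\begin{equation}\label{eqn:match}
|g(z)|\le\ell\,L_p\,L_z^{\ell-1}.
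\end{equation}

Call $x\in\mcP$ \emph{contested} if $L_x>0$ and some $p\in C\cup C'$, its witness, satisfies $D(x,p)\le9L_x$ and $L_p\ge\epsilon L_x$. Give $x$ the target $\rho_x=\epsilon L_x$ if it is contested and $\rho_x=4L_x$ otherwise.

\emph{Points with $D_x\le\rho_x$:} If $x$ is contested, \eqref{eqn:lip} gives $e_x\le\ell2^\ell\epsilon L_x^\ell$. If $L_x=0$, then $D_x=0$ and $e_x=0$. In the remaining case, let $z$ be either $x$ or $\pi(x)$. Then $D(x,z)\le4L_x$ and $L_z\le5L_x$, so the point $p$ in \eqref{eqn:match} is within $9L_x$ of $x$. Since $x$ is not contested, $L_p<\epsilon L_x$, and so $|g(z)|\le\ell5^{\ell-1}\epsilon L_x^\ell$. Altogether, these points contribute at most
\begin{equation}\label{eqn:met}
2\ell\,5^{\ell-1}\epsilon\,\bigl(\phi(C)+\phi(C')\bigr).
\end{equation}

\emph{Points with $D_x>\rho_x$:} Here $L_x<D_x/\epsilon$, so \eqref{eqn:lip} gives $e_x\le2\ell(2/\epsilon)^{\ell-1}D_x^\ell$. Those with $D_x>2r_x$ have $\sum D_x^\ell\le H$. Each of the others satisfies $D_x^\ell\le2^\ell r_x^\ell$ and $r_x>\rho_x/2$. We partition these remaining points into cliques.

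Group the uncontested ones by their nearest center in $C$. Two points in one group satisfy $D(x,y)\le L_x+L_y<\max\{r_x,r_y\}$, because $r_x>2L_x$ and $r_y>2L_y$. This gives at most $k$ cliques.

A contested point $x$ with witness $p$ satisfies $L_p\le L_x+D(x,p)\le10L_x$, so $L_x\in[L_p/10,\,L_p/\epsilon]$. Cover this interval by at most $1+\log_2(10/\epsilon)$ ranges $[\Lambda,2\Lambda)$. The points with a given witness and range form a set of diameter at most $36\Lambda$. Split it into at most $A(72/\epsilon)^d$ parts of diameter at most $\epsilon\Lambda/2$. Each part is a clique, since $r_x>\epsilon L_x/2\ge\epsilon\Lambda/2$.

The number of cliques is thus at most
\[
m=k+2kA(72/\epsilon)^d\bigl(1+\log_2(10/\epsilon)\bigr).
\]
By Lemma~\ref{lem:radii}, the points with $D_x>\rho_x$ contribute at most
\begin{equation}\label{eqn:unmet}
2\ell\,(2/\epsilon)^{\ell-1}\bigl(H+2^\ell mw\bigr).
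\end{equation}
Add \eqref{eqn:met} and \eqref{eqn:unmet}, and divide by $\phi(C)+\phi(C')\ge\phi^\ast$. Since $H$, $w$ and $m$ do not depend on $C$ or $C'$, the lemma follows.
\end{proof}

\subsubsection{Choice of parameters}

Take $\lambda=\ell\ln(1/\epsilon)$, and set $H=w=0$ when $\phi_{2k}=0$. By Lemmas~\ref{lem:wei} and~\ref{lem:radii}, $\E[H]\le\gamma\epsilon^\ell\phi^\ast$ and $\E[kw]\le\gamma\lambda\phi^\ast/(\beta-2)$. Lemma~\ref{lem:compare} and the assumption on $\beta$ then give
\[
\E[\eta]\le K_1\epsilon\left(1+\gamma+\gamma\ell\,\frac{\epsilon^{-(d+\ell)}\ln^2(1/\epsilon)}{\beta-2}\right)\le K_1(1+\gamma+\gamma\ell)\,\epsilon.
\]
This proves Theorem~\ref{thm:summary}. \hfill$\qed$

\section{Conclusion and Future Work}
\label{sec:concl}

As the oversampling ratio grows, the only loss that $D^\ell$ sampling retains is the packing factor $\kappa^\ell$, which every algorithm that selects data points as centers must also pay. On data of bounded intrinsic dimension there is no such factor. A number of samples linear in $k$ then gives both a near-optimal cost and a summary from which near-optimal $k$-clusterings can be recovered.

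Two gaps remain. One is the factor $d^2$ between Corollary~\ref{cor:dim}(a) and Theorem~\ref{thm:mainLB}, and the other is the factor $\log^2(1/\epsilon)$ between Theorems~\ref{thm:summary} and~\ref{thm:summaryLB}. In addition, Theorem~\ref{thm:summaryLB} concerns all solutions at once, so fewer centers may suffice for the conclusion of Corollary~\ref{cor:recluster} alone. It would also be useful to know whether moving each center to the mean of its cluster lowers the exponent $d+\ell$.

\appendix

\section{A Cluster That Absorbs Samples}
\label{app:sink}

Both lower bounds are described with positive real weights in place of multiplicities. The expectations that we bound are continuous in the weights, and the ratios are invariant under rescaling. The weights can therefore be made integers at an arbitrarily small loss.

Both constructions contain a \emph{sink}, adapted from the geometric progression used by \citet{Bhattacharya2017}. Like the diffuse clusters in the lower bounds of \citet{Arthur2007} and \citet{Kaplan2026}, its role is to waste samples. Let $\mathbf e$ be the first coordinate vector and $\Lambda>2$. The sink consists of the origin, with a large weight $w_0$, and the points $\Lambda^j\mathbf e$ with weights $\Lambda^{-j\ell}/J$ for $j=1,\dots,J$. All other data will have negative first coordinate.

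A center at the origin serves the sink at cost $1$. On the other hand, $\Lambda^j\mathbf e$ is at least $(1-1/\Lambda)\Lambda^j$ away from every other data location. So throughout the first $t$ steps, the cost of the sink is at least
\begin{equation}\label{eqn:sink}
(1-1/\Lambda)^\ell\,(1-t/J).
\end{equation}
We always take $\Lambda$ and $J$ large enough that \eqref{eqn:sink} is at least $1/2$. As $w_0,\Lambda,J\to\infty$ with $t$ fixed, both \eqref{eqn:sink} and the probability that the first center is the origin tend to $1$.

The sink alone shows that the summary needs an offset. Once the origin is a center, an unselected point $\Lambda^j\mathbf e$ is mapped by $\pi$ to a point of norm at most $\Lambda^{j-1}$. Hence $\hphi(\{0\})\le t/J+\Lambda^{-\ell}$, whereas $\phi(\{0\})=1$.

\section{Proof of Theorem \ref{thm:mainLB}}

Put $\delta=1/(4d)$. We first find a set $V$ in the closed unit ball, with pairwise distances at least $1+\delta$ and with $\tau_d/24\le|V|\le\tau_d$.

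Take $\tau_d$ unit vectors at pairwise distance at least $1$, and let $\xi$ be a uniformly random unit vector. For each of the given vectors $v$, the variable $\langle\xi,v\rangle$ is symmetric, with second moment $1/d$ and fourth moment at most $3/d^2$. By the Paley--Zygmund inequality, it is at least $h=(2d)^{-1/2}$ with probability at least $1/24$. So for some $\xi$, at least $\tau_d/24$ of the vectors satisfy $\langle\xi,v\rangle\ge h$, and hence $\|v-h\xi\|^2\le1-h^2$. Translating these vectors by $-h\xi$ and scaling by $(1-h^2)^{-1/2}\ge1+\delta$ gives $V$.

Let $u=\delta/(4^{\ell+1}t)$. To the sink add $k-1$ groups. Group $i=1,\dots,k-1$ consists of the points $8^i(v-3\mathbf e)$ for $v\in V$, each with weight $8^{-i\ell}u$. The centers $0$ and $-3\cdot8^i\mathbf e$ show that
\[
\phi^\ast\le1+y,\qquad y=(k-1)|V|u.
\]
Points of group $i$ have norm at most $4\cdot8^i$ and first coordinate in $[-4\cdot8^i,-2\cdot8^i]$. They are therefore at least $1.5\cdot8^i$ away from all data outside the group. Thus each unselected group point costs at least $(1+\delta)u$.

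Condition on the first center being the origin. Each group point then costs at most $4^\ell u$, and the total potential stays at least $1/2$. The point is therefore selected with probability at most $2t\cdot4^\ell u=\delta/2$. Its expected final cost is at least $(1-\delta/2)(1+\delta)u\ge(1+\delta/4)u$. Letting $w_0,\Lambda,J\to\infty$, the supremum of the ratio is at least
\[
\frac{1+(1+\delta/4)y}{1+y}=1+\frac{\delta y}{4(1+y)}.
\]
Finally, $|V|\le\tau_d\le\beta$ gives $y\le1$, and $k\ge2$ gives $y\ge\delta\tau_d/(48\cdot4^{\ell+1}\beta)$. The theorem follows. \hfill$\qed$

\section{Proof of Theorem \ref{thm:summaryLB}}

\emph{Construction.} Assume $\beta\ge3$. For an integer $q\ge1$ to be chosen, let
\[
h=\frac1{4q\sqrt d},\qquad N=(k-1)q^d,\qquad\theta=\frac{t\,h^\ell}{N},\qquad\sigma=\frac1{8(2^\ell+2\theta)}.
\]
Put $o_i=-20i\,\mathbf e$ for $i=1,\dots,k-1$. To the sink add $N$ pairs, one for each $i$ and each $z\in\{0,\dots,q-1\}^d$. A pair consists of an \emph{anchor} $o_i+4hz$ of weight $1/N$ and a \emph{satellite} $o_i+4hz+h\mathbf e$ of weight $\sigma/N$. Both lie in $B(o_i,1)$, and points of different pairs are at least $3h$ apart.

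We compare the solutions
\[
C=\{0\}\cup\{o_i-2\mathbf e\}_{i<k},\qquad C'=\{0\}\cup\{o_i+2\mathbf e\}_{i<k}.
\]
Each has potential at most $\Phi=1+2\cdot3^\ell$. The function $g=D(\cdot,C)^\ell-D(\cdot,C')^\ell$ vanishes on the sink, and its derivative in direction $\mathbf e$ is at least $2/3$ on each ball $B(o_i,1)$.

Let $G$ be the event that the first center is the origin and $\phi_{2k}\le4\gamma\Phi$. For large $w_0$, Lemma~\ref{lem:wei} and Markov's inequality give $\Pr[G]\ge1/2$. On $G$, the map $\pi$ sends the sink into itself. Hence, on $G$,
\begin{equation}\label{eqn:etaLB}
\eta\ge\frac1{2\Phi}\sum_{\text{pairs}}Y,
\end{equation}
where $Y$ is the weighted sum of $g(x)-g(\pi(x))$ over the two points of a pair. Fix one pair.

\emph{The anchor is selected.} Then $Y=0$ if the satellite is also selected. Otherwise the satellite is mapped to its anchor, and $Y\ge2h\sigma/(3N)$.

While neither point has been selected, the satellite is at most twice as far from the centers as the anchor. So it is selected before the anchor with probability at most $2^\ell\sigma$. Once the anchor is selected, the satellite costs at most $\sigma h^\ell/N$, while the potential is at least $1/2$. In total, the satellite is selected with probability at most $2^\ell\sigma+2\theta\sigma=1/8$, and thus with probability at most $1/4$ given $G$.

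\emph{The anchor is not selected.} Let $Z$ be its final distance to the centers, so that $Z\ge h$. The final distance of the satellite is at most $2Z$. Apply \eqref{eqn:lip} with $L_x\le3$. Since $h\le1$, we have $Z+Z^\ell\le2h(Z/h)^\ell$, and so $|Y|\le K_2h(Z/h)^\ell/N$ for some $K_2=K_2(\ell)$.

Put $\theta'=\theta/(12\gamma\Phi)$. Given $G$, as long as the anchor is at distance at least $r>0$ from the centers, each of the last $t-2k\ge t/3$ steps selects it with probability at least $r^\ell/(4\gamma\Phi N)$. Therefore $\Pr[Z\ge r\mid G]\le\exp(-\theta'(r/h)^\ell)$, and
\[
\E\bigl[(Z/h)^\ell\,\mathbf 1\{Z\ge h\}\bigm|G\bigr]\le(1+1/\theta')\,e^{-\theta'}.
\]

\emph{Combining the cases.} We have shown that
\[
N\,\E[Y\mid G]\ge\frac{2h\sigma}3\Bigl(\frac34-e^{-\theta'}\Bigr)-K_2h\,(1+1/\theta')\,e^{-\theta'}.
\]
Since $\sigma$ decays only like $1/\theta$, there is $\theta_0=\theta_0(\ell)$ such that the right-hand side is at least $h\sigma/4$ whenever $\theta\ge\theta_0$. Now
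\[
\theta=\frac{\beta k}{(k-1)(4\sqrt d)^\ell\,q^{d+\ell}}.
\]
For $\beta\ge\beta_0(d,\ell)$ there is a largest $q\ge1$ with $\theta\ge\theta_0$, and we choose it. Then $\theta\le2^{d+\ell}\theta_0$, so $\sigma$ is bounded below in terms of $d$ and $\ell$. Also $q^{d+\ell}\le2\beta/\theta_0$, so $h$ is at least a constant times $\beta^{-1/(d+\ell)}$. By \eqref{eqn:etaLB}, $\E[\eta]\ge h\sigma/(16\Phi)$, which proves the theorem. \hfill$\qed$

\end{document}
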